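# A Sharp Dimension-Free Bound on the Euclidean Tracking Error of Random Coordinate Descent in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far agent replacements can drive the random coordinate descent algorithm from the optimal resource allocation, in Euclidean distance. Monnoyer de Galland et al. bounded this error in a norm induced by the network. Converting their bound costs a factor $\chi$, the condition number of the scaled Laplacian. We show that the true dimension-free dependence on the network is $\chi^{\sigma}$, with
$$\sigma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,$$
when the local costs have condition number $\kappa>1$ and minimizers in a given ball. The upper bound holds on every connected network, throughout their range of step-sizes. The matching lower bound holds on rings of $n$ agents sharing at least $n$ resources, even with only of order one replacement per $n^2$ updates. For small step-sizes and suitable weighted networks, a fixed number of resources gives an exponent arbitrarily close to $\sigma$, and a single resource already gives a positive exponent.

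**Index Terms:** Open multi-agent systems, resource allocation, coordinate descent, lower bounds.

## I. Introduction

In a resource allocation problem, $n$ agents with costs $f_i:\mathbb R^d\to\mathbb R$ and weights $a_i>0$ divide a budget $b\in\mathbb R^d$ by solving
$$\min_{x\in\mathbb R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n a_ix_i=b.\tag{1}$$
The Random Coordinate Descent (RCD) algorithm [2] does this through exchanges between neighbors. In an *open* system, agents are replaced while the algorithm runs, and the estimate has to follow a moving minimizer.

Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca [1] analyzed this process on general networks. They showed with three agents that an update can increase the expected Euclidean error. They therefore measured the error in the norm induced by the pseudoinverse of a scaled Laplacian.

Returning to the Euclidean norm costs the ratio $\chi=\lambda_n/\lambda_2$ of the extreme nonzero eigenvalues, which is of order $n^2$ on a ring. In a closed system this loss is artificial: the cost decreases, so the squared error never exceeds $\kappa$ times its initial value. We determine how much of the loss is real in an open system.

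### A. Error bounds in open multi-agent systems

Euclidean bounds for RCD were obtained in [3] for homogeneous agents on a complete graph, where $\chi=1$. Regret bounds on the same graph appear in [4]. Hendrickx and Rabbat [5] proved that decentralized gradient descent stays bounded under replacements. Doan [6] recently treated temporally coupled quadratic allocation in open networks with a different algorithm.

For RCD on general graphs, the best bound we know of is [1, Theorem 1]. Its Euclidean version is no smaller than $\rho^2\bar M^2\chi^3$, where $\rho$ is the number of replacements per update and $\bar M$ bounds one jump of the minimizer. We know of no earlier lower bound showing that the network must enter at all.

Our methods have relatives in the theory of parabolic systems with measurable coefficients. Weighted energy estimates under conditions on the ellipticity ratio are used by Koshelev [7] and Kalita [8], and power weights in time by Auscher and Axelsson [9]. Mooney [10] constructs self-similar solutions that blow up. The divergence we find at $\kappa=1$ is related to the failure of maximal regularity in the supremum norm [11]. Concentration of a random walk by control of its speed is studied in [12]. Our proofs use no result from [7]–[12].

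### B. Contribution

Let $c$ bound the norms of the local minimizers, and define
$$\Phi(u)=1+\int_1^u y^{\sigma-1}\,dy=\begin{cases}1+(u^\sigma-1)/\sigma,&\kappa>1,\\ 1+\log u,&\kappa=1.\end{cases}\tag{2}$$
Take $b=0$, $\beta$-smooth costs and a step-size $h\le1/(\beta\chi)$. We prove that the limit superior of the mean squared error is at most an absolute constant times
$$\kappa\,nc^2\,\Phi(\chi).$$
This is attained, up to an absolute constant, on large rings with $d\ge n$, provided that $\rho$ exceeds a constant multiple of $\kappa^{1/4}\beta h$. On the rest of the step-size range of [1], the two bounds differ by a factor of order $\kappa$.

Section II gives the model. Section III proves the upper bound, using a norm that moves between the norm of [1] and the Euclidean one. Section IV shows how replacements can steer the algorithm along a prescribed trajectory. Section V deduces the lower bounds, including those for fixed $d$.

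## II. Problem statement

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes positive absolute constants that may change from line to line. For $0<\alpha\le\beta$, put
$$\kappa=\frac\beta\alpha,\quad m=\frac{\alpha+\beta}2,\quad\delta=\frac{\beta-\alpha}2,\quad\gamma=\frac{(\sqrt\alpha+\sqrt\beta)^2}2,\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Then $\sigma=q^2$, $\beta/2\le\gamma\le\alpha+\beta$, and
$$m=\frac{\gamma(1+\sigma)}2,\quad\delta=\gamma q,\quad\sqrt{\alpha\beta}=\frac{\gamma(1-\sigma)}2,\quad\frac{\sqrt\kappa}4\le\frac1{1-\sigma}\le\frac1{1-q}\le\sqrt\kappa.\tag{3}$$

### B. Resource allocation problem

**Assumption 1.** Every local cost is $\alpha$-strongly convex and $\beta$-smooth. It has minimum value $0$, reached at a point of norm at most $c$, where $c>0$.

Let $\bar x$ be the unconstrained minimizer of $f$, and write $w=x-\bar x$ and $g=\nabla f(x)$. We use the standard inequalities $\|g\|\le\beta\|w\|$, $\langle g,w\rangle\ge\alpha\|w\|^2$ and $\beta\langle g,w\rangle\ge\|g\|^2$. We also use [13, Theorem 2.1.12], which states that
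$$2m\langle g,w\rangle\ge\|g\|^2+\alpha\beta\|w\|^2,\quad\text{or equivalently}\quad\|g-mw\|\le\delta\|w\|.\tag{4}$$

The point $x_b=a\otimes b/\|a\|^2$ is feasible, and
$$\|\bar x-x_b\|\le r:=\sqrt n\,c+\|b\|/\|a\|.$$
The solution $x^*$ of (1) satisfies $\frac\alpha2\|x_b-x^*\|^2\le f(x_b)-f(x^*)\le\frac\beta2r^2$. Hence
$$\|x^*-x_b\|^2\le\kappa r^2.\tag{5}$$

### C. Network description and RCD algorithm

The agents form a connected graph whose edges have probabilities $p_{ij}>0$. Let $\mathbf e_i$ denote the standard basis vectors, and set
$$u_{ij}=\frac{a_j\mathbf e_i-a_i\mathbf e_j}{\sqrt{a_i^2+a_j^2}},\qquad Q^{ij}=u_{ij}u_{ij}^\top\otimes I_d.$$
An update on the edge $(i,j)$ is
$$x^+=x-hQ^{ij}\nabla f(x).$$

Let $L_p=\sum p_{ij}u_{ij}u_{ij}^\top$ and $L=L_p\otimes I_d$. The range of $L$ consists of the differences of feasible points. Its extreme nonzero eigenvalues are $\lambda_2\le\lambda_n\le1$, and $\chi=\lambda_n/\lambda_2$. The norm used in [1] on this range is given by $\|z\|_\dagger^2=\langle z,L^\dagger z\rangle$.

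**Assumption 2.** The step-size is in the range considered in [1], namely $0<h\le1/(m\chi)$.

### D. Discrete-event modelling

Events are independent and identically distributed. With probability $p_U\in(0,1)$, an event is an update on an edge drawn according to $(p_{ij})$. Otherwise a uniformly chosen agent is replaced. The newcomer keeps the label and the estimate, and brings a new cost satisfying Assumption 1. We put
$$\rho=(1-p_U)/p_U,\qquad\eta=p_Uh.$$

A *policy* chooses the new costs, possibly using the past. It is *oblivious quadratic* if each new cost is a quadratic determined by the label and the time alone.

Let $f^k$, $x^k$ and $x^{*,k}$ be the cost, the estimate and the solution of (1) after $k$ events. The initial costs and the feasible point $x^0$ are arbitrary. The tracking error of a policy is
$$\mathcal E=\limsup_{k\to\infty}\mathbb E\|x^k-x^{*,k}\|^2.$$

## III. Upper bound on the Euclidean error

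Write $z^k=x^k-x_b$ and $g^k=\nabla f^k(x^k)$, and let $\mathbb E_k$ denote expectation given the past. Since each $Q^{ij}$ is an orthogonal projector,
$$\mathbb E_k[z^{k+1}-z^k]=-\eta Lg^k,\qquad\mathbb E_k\|z^{k+1}-z^k\|^2\le\eta h\lambda_n\|g^k\|^2.\tag{6}$$
Moreover, (4) gives
$$\|mz^k-g^k\|\le\delta\|z^k\|+\beta r.\tag{7}$$
Set $K=\kappa$ if $h\le1/(\beta\chi)$, and $K=\kappa^2$ otherwise.

### A. Bound in the $L^\dagger$-norm

The first lemma adapts the contraction argument of [1] to the fixed center $x_b$.

**Lemma 1.** *For every policy, $\limsup_k\lambda_2\,\mathbb E\|z^k\|_\dagger^2\le10Kr^2$.*

*Proof.* We drop the index $k$. By (6) and $\|z-w\|\le r$,
$$\mathbb E_k\|z^+\|_\dagger^2\le\|z\|_\dagger^2+\eta\big(-2\langle g,w\rangle+h\chi\|g\|^2+2r\|g\|\big).$$
The bracket is at most $-\frac\alpha2\|w\|^2+2\alpha Kr^2$, for the following reasons.

- If $h\chi\le1/\beta$, use $2\langle g,w\rangle\ge\frac\alpha2\|w\|^2+\frac3{2\beta}\|g\|^2$ and maximize over $\|g\|$.
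- Otherwise, (4) and $h\chi\le1/m$ bound the bracket by $-\alpha\|w\|^2+2\beta r\|w\|$, and Young's inequality applies.

Since $\|w\|^2\ge\frac12\|z\|^2-r^2$ and $\|z\|^2\ge\lambda_2\|z\|_\dagger^2$, we obtain
$$\mathbb E_k\|z^+\|_\dagger^2\le\big(1-\tfrac14\eta\alpha\lambda_2\big)\|z\|_\dagger^2+\tfrac52\eta\alpha Kr^2.$$
Iterating proves the claim. ∎

### B. A moving norm

Lemma 1 alone gives a Euclidean error of order $Kr^2\chi$. To improve on it, we use
$$W_s(z)=\langle z,(I+sL)^{-1}z\rangle.$$
As the time of observation approaches, we let $s$ decrease from order $1/\lambda_2$ to $1/\lambda_n$. The next inequality controls the growth of $W_s$ and is the source of the exponent $\sigma$.

**Lemma 2.** *Let $z,g$ satisfy (7), and let $y$ satisfy $W:=\langle z,y\rangle\ge\|y\|^2$. For $0<\theta\le1$ and $0\le\omega\le1/24$,*
$$\langle z-y,\;y-2g/\gamma\rangle+\omega\|g/\gamma\|^2\le(\sigma+\sigma\theta+12\omega)W+28\kappa r^2/\theta.$$

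*Proof.* Put $u=z-y$, $v=(mz-g)/\gamma$, $D=\|u-v\|$ and $B=2\sqrt\kappa\,r$. By (3), $2g/\gamma=(1+\sigma)z-2v$. Expanding gives
$$\langle z-y,\;y-2g/\gamma\rangle=\sigma W+\|v\|^2-\sigma\|z\|^2-D^2.\tag{8}$$

By (7), $\|v\|\le q\|z\|+2r$. Combined with $\|z\|\le\|y\|+D+\|v\|$, this yields
$$(1-q)\|z\|\le\sqrt W+D+B.\tag{9}$$
Therefore
$$\|v\|^2-\sigma\|z\|^2\le2qB(\sqrt W+D+B)+B^2\le\sigma\theta W+\frac{D^2}2+\frac{B^2}\theta+5B^2.$$

Finally, $g/\gamma=y-\frac{1-\sigma}2z+(u-v)$ and $\frac{1-\sigma}2\le1-q$. Thus (9) gives $\|g/\gamma\|\le2\sqrt W+2D+B$, so
$$\omega\|g/\gamma\|^2\le12\omega W+\frac{D^2}2+\frac{B^2}8.$$
Combine these bounds with (8). The terms in $D^2$ cancel, and those in $B^2$ total at most $7B^2/\theta$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every connected network, all weights, every dimension and every policy,*
$$\mathcal E\le C\,K\,r^2\,\Phi(\chi).$$

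*Proof.* Let $s_j=1/\lambda_n+j\gamma\eta$, and let $N\ge0$ be the least integer with $s_N\ge1/(48\lambda_2)$. For $j<N$, define
$$\epsilon_j=\frac{\gamma\eta}{s_j},\qquad\omega_j=s_j\gamma h\lambda_n,\qquad\theta_j=\Big(\frac{s_j}{s_N}\Big)^{\sigma/2},\qquad l_j=\log\frac{s_{j+1}}{s_j}=\log(1+\epsilon_j).$$
Assumption 2 gives $\gamma h\lambda_n\le2\lambda_2$. Since $s_j\ge1/\lambda_n\ge1$, we have $\epsilon_j\le\omega_j\le1/24$. Also, $Y:=s_N/s_0\le\chi$.

*One event.* Fix $k\ge N$ and put $V_j=\mathbb E\,W_{s_j}(z^{k-j})$. For $j<N$, take $z,g$ at time $k-j-1$ and set $y=(I+s_jL)^{-1}z$. Then $Ly=(z-y)/s_j$ and $W_{s_j}(z)=\langle z,y\rangle\ge\|y\|^2$.

Convexity of $s\mapsto W_s(z)$ gives
$$W_{s_j}(z)\le W_{s_{j+1}}(z)+\gamma\eta\langle y,Ly\rangle.$$
By (6), it follows that
$$\mathbb E_{k-j-1}W_{s_j}(z^+)\le W_{s_{j+1}}(z)+\epsilon_j\big(\langle z-y,y-2g/\gamma\rangle+\omega_j\|g/\gamma\|^2\big).$$
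Apply Lemma 2 and the inequality $W_{s_j}\le(1+\epsilon_j)W_{s_{j+1}}$. We get
$$V_j\le A_jV_{j+1}+28\kappa r^2\epsilon_j/\theta_j,\qquad A_j=1+\epsilon_j(1+\epsilon_j)(\sigma+\sigma\theta_j+12\omega_j).$$

*Iteration.* Since $\epsilon_j(1+\epsilon_j)\le l_j+\frac32\epsilon_j^2$,
$$\log A_j\le\sigma l_j+\sigma\theta_jl_j+16\epsilon_j\omega_j.$$
Comparison with an integral gives $\sum_j\sigma\theta_jl_j\le2$. If $N\ge1$, then also $16\sum_j\epsilon_j\omega_j\le32\lambda_2s_N\le1$. Hence
$$\prod_{i<j}A_i\le e^3(s_j/s_0)^\sigma\qquad(j\le N).$$
Using $\epsilon_j\le2l_j$, we also have
$$\sum_{j<N}\Big(\frac{s_j}{s_0}\Big)^\sigma\frac{\epsilon_j}{\theta_j}\le2Y^{\sigma/2}\int_1^Yt^{\sigma/2-1}dt\le4\Phi(Y).$$
Since $Y^\sigma\le\Phi(Y)\le\Phi(\chi)$, the recursion yields
$$V_0\le e^3\,\Phi(\chi)\,(V_N+112\kappa r^2).$$

Now $V_0\ge\frac12\mathbb E\|z^k\|^2$ and $V_N\le48\lambda_2\mathbb E\|z^{k-N}\|_\dagger^2$. Lemma 1 and (5) complete the proof. ∎

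**Remark 1.** The proof does not use the law of the replaced agent, and the bound is uniform in $\rho$. The bound of [1] tends to zero with $\rho$, so it remains better for extremely rare replacements.

## IV. Steering by replacements

We now show that replacements can make RCD follow a prescribed trajectory of its mean dynamics. Call a pair $(x,g)\in\mathbb R^d\times\mathbb R^d$ *attainable* if some quadratic satisfying Assumption 1 has gradient $g$ at $x$.

**Lemma 3.** *The pair $(x,g)$ is attainable if*
$$\|g-mx\|^2-\delta^2\|x\|^2\le\alpha\beta c^2+2c\delta\|g\|.\tag{10}$$

*Proof.* The left side equals
$$\alpha\beta\Big(\Big\|x-\frac{mg}{\alpha\beta}\Big\|^2-\Big\|\frac{\delta g}{\alpha\beta}\Big\|^2\Big).$$
So (10) says that $x$ is within distance $c$ of the ball $\{w:\|g-mw\|\le\delta\|w\|\}$. Write $x=\nu+w$, with $\|\nu\|\le c$ and $w$ in that ball.

A multiple $S$ of a reflection or of the identity satisfies $Sw=g-mw$ and $\|S\|\le\delta$. Take the quadratic with minimizer $\nu$ and Hessian $mI+S$. ∎

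From now on, $b=0$ and the network is *transitive*: all $a_i=1$, and the graph automorphisms preserving $(p_{ij})$ act transitively on the agents.

**Definition 1.** A *reference trajectory* consists of a continuous map $X$ and a bounded, piecewise continuous map $G$, both from $[0,T]$ to $\mathbb R^{nd}$, such that:

1. $X(0)$ is feasible and $X(\tau)=X(0)-\int_0^\tau LG$;
2. every pair $(X_i(\tau),G_i(\tau))$ is attainable;
3. for some common $g_0\in\mathbb R^d$, every pair $(X_i(0),g_0)$ is attainable.

A cost can change only at a replacement, so the costs lag behind the reference. To measure this lag, let $N=\lfloor T/\eta\rfloor$ and let $\bar G^k$ be the average of $G$ over $[k\eta,(k+1)\eta]$. Put $G^{(0)}=\mathbf 1\otimes g_0$ and $G^{(j)}=G(j\eta)$ for $j\ge1$.

Let $J_k$ be the last of the events $1,\dots,k$ that replaces a given agent, or $0$ if there is none. With $p_*=(1-p_U)/n$, we have $\mathbb P(k-J_k\ge j)=(1-p_*)^j$ for $j\le k$. Define
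$$\Delta_k^2=\mathbb E\Big[\big(\beta\|X(k\eta)-X(J_k\eta)\|+\|\bar G^k-G^{(J_k)}\|\big)^2\Big].$$

**Proposition 1.** *Suppose that Assumption 2 holds and that $h\le1/(10\beta)$. For every reference trajectory, some oblivious quadratic policy satisfies*
$$2\mathcal E\ge\tfrac13\|X(N\eta)\|^2-\kappa nc^2-4h\lambda_n\int_0^T\|G\|^2-\frac{2\eta\lambda_n}\alpha\sum_{k<N}\Delta_k^2.\tag{11}$$
*For a fixed network, trajectory and $\rho$, the right side tends to $\frac13\|X(T)\|^2-\kappa nc^2$ as $h\to0$.*

*Proof.* The policy alternates between two phases.

*Loading.* Every newcomer with label $i$ receives the same quadratic, which attains $(X_i(0),g_0)$. Almost surely all agents are eventually replaced. From then on, the system is closed and has minimizer $X(0)$.

By [1, Proposition 4], an update of a closed system under Assumption 2 multiplies the expected squared $L^\dagger$-error by at most $1-2h\alpha\lambda_2+h^2\alpha^2\lambda_n<1$. Fix $\epsilon>0$. After a long enough deterministic time, the following therefore holds with probability at least $1/2$: all agents have been replaced, and $\|x-X(0)\|_\dagger^2\le\epsilon$. We condition on this event, which is independent of later events, and reset the clock.

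*Steering.* At event $j\in\{1,\dots,N\}$, a newcomer with label $i$ receives a quadratic attaining $(X_i(j\eta),G_i(j\eta))$. Let $H$ be the Hessian of $f^k$, and put
$$\xi^k=x^k-X(k\eta),\qquad D^k=\nabla f^k(X(k\eta))-\bar G^k.$$
Then $g^k-\bar G^k=H\xi^k+D^k$. The last replacement time has the same law for all agents, so $\mathbb E\|D^k\|^2\le\Delta_k^2$.

To bound the sampling noise, put $r_{ij}=u_{ij}^\top L_p^\dagger u_{ij}$. The sum of $p_{ij}r_{ij}$ over all edges is $\operatorname{tr}(L_pL_p^\dagger)=n-1$. By transitivity, the sum over the edges at one agent is $2(n-1)/n$. Hence
$$\sum p_{ij}\|Q^{ij}g\|_\dagger^2=\tfrac12\sum p_{ij}r_{ij}\|g_i-g_j\|^2\le2\|g\|^2.$$

Separating the conditional mean and variance of $\xi^{k+1}$, and dropping indices, gives
$$\begin{aligned}\mathbb E_k\|\xi^+\|_\dagger^2-\|\xi\|_\dagger^2&\le-2\eta\langle\xi,H\xi+D\rangle+\eta h\big(\|H\xi+D\|^2+2\|g\|^2\big)\\&\le-2\eta\langle\xi,H\xi+D\rangle+\eta h\big(10\|H\xi\|^2+10\|D\|^2+4\|\bar G\|^2\big)\\&\le\eta\big(2\|D\|^2/\alpha+4h\|\bar G\|^2\big).\end{aligned}$$
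The last step uses $10h\|H\xi\|^2\le\langle\xi,H\xi\rangle$ and $\langle\xi,H\xi\rangle\ge\alpha\|\xi\|^2$.

Sum over $k<N$, and use $\|\xi^N\|^2\le\lambda_n\|\xi^N\|_\dagger^2$. By (5),
$$\|x^N-x^{*,N}\|^2\ge\tfrac13\|X(N\eta)\|^2-\kappa nc^2-\|\xi^N\|^2.$$
Repeating the two phases with $\epsilon\to0$ proves (11).

As $h\to0$, the delay $\eta(k-J_k)$ tends to zero in probability, uniformly in $k$. Dominated convergence then gives $\eta\sum_k\Delta_k^2\to0$, which proves the last claim. ∎

## V. Lower bounds in open system

### A. The extremal trajectory

When $r=0$, the right side of (8) reaches its maximum $\sigma W$ if $u=v$ and $\|v\|=q\|z\|$. These conditions lead to the following trajectory.

Take vectors $\psi_j\in\mathbb R^{nd}$ with $L\psi_j=\ell y_j\psi_j$, where $\ell,y_j>0$. Take also weights $\mu_j>0$ and an amplitude $A\in(0,1]$. With $\zeta_j=ty_j$, define
$$\begin{aligned}X&=\frac{Ac}{1-\sigma}\sum_j\sqrt{\mu_j}\,(1-\sigma+\zeta_j)\,e^{-\zeta_j/2}\,\psi_j,\\G&=\frac{Ac\gamma}2\sum_j\sqrt{\mu_j}\,(1+\sigma-\zeta_j)\,e^{-\zeta_j/2}\,\psi_j.\end{aligned}\tag{12}$$
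Let the parameter $t$ decrease with time $\tau$ at speed $v=\gamma(1-\sigma)\ell$. Differentiation gives $dX/d\tau=-LG$. As $t$ decreases, eigenvectors with larger and larger eigenvalues become excited.

By (3),
$$mX-G=\frac{Ac\gamma}{1-\sigma}\sum_j\sqrt{\mu_j}\,\zeta_je^{-\zeta_j/2}\psi_j.$$
If the blocks $\psi_j(i)\in\mathbb R^d$ are orthonormal for each agent $i$, it follows that
$$\|G_i-mX_i\|^2-\delta^2\|X_i\|^2=\frac{A^2c^2\gamma^2}{1-\sigma}\sum_j\mu_jF(\zeta_j),\tag{13}$$
where
$$F(\zeta)=\big(\zeta^2-2\sigma\zeta-\sigma(1-\sigma)\big)e^{-\zeta}.$$

For every real $p$, differentiation verifies the identity
$$y^{p-1}F(ty)=-\frac d{dy}\Big[y^p(ty+1+p-2\sigma)e^{-ty}\Big]+(p-\sigma)(p-\sigma+1)\,y^{p-1}e^{-ty}.\tag{14}$$
The last term vanishes at $p=\sigma$, so the spectral weight $y^{\sigma-1}dy$ is critical. Adding a lower-order weight absorbs the error caused by a discrete spectrum.

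**Lemma 4.** *There is an absolute constant $\vartheta\in(0,1/8]$ with the following property. Let $1=y_0<\dots<y_M=Y$, with $Y\ge16$ and $\sqrt{y_{j+1}}-\sqrt{y_j}\le\vartheta$. For $j<M$, let*
$$\mu_j=\int_{y_j}^{y_{j+1}}\big(y^{\sigma-1}+y^{\sigma-3/2}\big)\,dy.$$
*Then, for all $t\in[1/Y,1/8]$:*

*(a) $\sum_j\mu_jF(\zeta_j)\le\max\{0,\frac74-2\sigma\}$;*

*(b) $\sum_j\mu_j(1+\zeta_j)^4e^{-\zeta_j}\le C\,\Phi(1/t)$;*

*(c) $\sum_j\mu_j(1-\sigma+\zeta_j)^2e^{-\zeta_j}\ge\Phi(Y)/C$ if $t\le2/Y$.*

*Proof.* See Appendix A. ∎

### B. The ring graph

**Theorem 2.** *There are absolute constants $n_0$ and $C_0$ such that the following holds for every $\kappa\ge1$. Consider a ring of $n\ge n_0$ agents with uniform edge probabilities, $a_i=1$, $b=0$ and $d\ge n$. If Assumption 2 holds and $\rho\ge C_0\kappa^{1/4}\beta h$, then some oblivious quadratic policy satisfies*
$$\mathcal E\ge\kappa\,nc^2\,\Phi(\chi)/C.$$

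*Proof.* *Step 1: the modes.* The distinct nonzero eigenvalues of $L$ are
$$\ell_k=\frac2n\sin^2\frac{\pi k}n,\qquad1\le k\le\lfloor n/2\rfloor.$$
Thus $\lambda_n\le2/n$, $\chi=\Theta(n^2)$, and $\sqrt{\ell_{k+1}}-\sqrt{\ell_k}\le\sqrt{\lambda_2}$.

Let $\ell=\ell_{k_0}$ be the first eigenvalue that is at least $\lambda_2/\vartheta^2$, and put $y_j=\ell_{k_0+j}/\ell$. The largest of these numbers, $Y=\lambda_n/\ell$, lies in $[\vartheta^2\chi/4,\chi]$. Lemma 4 applies when $n_0$ is large.

Assign to each $j<M$ its own coordinate plane of $\mathbb R^d$, leaving $\mathbf e_d$ unused. In that plane, set
$$\psi_j(i)=\Big(\cos\frac{2\pi(k_0+j)i}n,\ \sin\frac{2\pi(k_0+j)i}n\Big).$$
We use (12), with $t=\frac18-v\tau$ running from $1/8$ down to $1/Y$.

*Step 2: attainability.* If $\sigma\ge7/8$, then (13) is nonpositive by Lemma 4(a). Otherwise it is at most $2A^2c^2\gamma^2/(1-\sigma)$, which is at most $\alpha\beta c^2$ when $A\le1/64$. In both cases (10) holds.

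For the loading phase, take $g_0=c\delta\,\mathbf e_d$. This exploits the transverse displacement of order $\sqrt\kappa$ that tilted quadratics produce in [5]. Since $g_0$ is orthogonal to $X_i(0)$, condition (10) reduces to
$$\|X_i(0)\|\le c\,\frac{1+\sigma}{1-\sigma}.$$
By Lemma 4(b) at $t=1/8$, this holds for a small enough absolute constant $A$, which we now fix. So $(X,G)$ is a reference trajectory. Also $h\le1/(10\beta)$ for large $n_0$, and Proposition 1 applies.

*Step 3: the main term.* By (3), $vY=2\sqrt{\alpha\beta}\,\lambda_n\le4\beta/(n\sqrt\kappa)$, so $\eta vY\le1$. Write $t_k=\frac18-vk\eta$. Then $t_N\in[1/Y,2/Y]$, and Lemma 4(c) gives
$$\|X(N\eta)\|^2\ge\kappa nc^2\,\Phi(Y)/C.\tag{15}$$

*Step 4: sampling noise.* Lemma 4(b) gives $\|G\|^2\le Cn\beta^2c^2\,\Phi(1/t)$. Moreover, $\int_0^1\Phi(1/t)\,dt=1+1/(1-\sigma)$. Therefore
$$4h\lambda_n\int_0^T\|G\|^2\le\frac{Ch\lambda_nn\beta^2c^2}{v(1-\sigma)}\le C\,\beta hY\,\kappa nc^2\le C\kappa nc^2.\tag{16}$$

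*Step 5: lag.* Apply $t\,d/dt$ to (12) and use Lemma 4(b). On $[0,(k+1)\eta]$, both $\beta X$ and $G$ have a Lipschitz constant in $\tau$ of at most
$$C\beta c\,v\sqrt{\kappa n\Phi(Y)}\,/\,t_{k+1}.$$
We also have $\|G(0)-G^{(0)}\|\le C\beta c\sqrt n$ and $\mathbb E(k-J_k+1)^2\le2/p_*^2$. Hence
$$\Delta_k^2\le Cn\beta^2c^2\Big(\frac{\eta^2}{p_*^2}\,\frac{\kappa v^2\Phi(Y)}{t_{k+1}^2}+(1-p_*)^k\Big).$$
Now $\eta/p_*=nh/\rho$ and $\sum_{k<N}\eta/t_{k+1}^2\le Y/v+\eta Y^2\le2Y/v$. With the bounds on $\lambda_n$ and $vY$, this gives
$$\frac{2\eta\lambda_n}\alpha\sum_{k<N}\Delta_k^2\le C\kappa nc^2\Big(\sqrt\kappa\,\Big(\frac{\beta h}\rho\Big)^2\Phi(Y)+\frac{\beta h}\rho\Big).\tag{17}$$

*Step 6: conclusion.* Insert (15)–(17) into (11). For large $C_0$, the term (17) is at most a quarter of the main term. Since $\Phi(Y)\ge\log Y$, the same is true of the sum of $\kappa nc^2$ and (16) when $n_0$ is large.

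Finally, $\Phi(u)/u$ is nonincreasing, so $\Phi(Y)\ge\vartheta^2\Phi(\chi)/4$. ∎

**Corollary 1.** *Fix $\kappa$ and $\rho>0$. On the rings of Theorem 2, with $d\ge n$ and any step-size satisfying Assumption 2, the supremum of $\mathcal E$ over policies is*
$$\Theta(c^2n^{1+2\sigma})\ \text{ if }\kappa>1,\qquad\Theta(c^2n\log n)\ \text{ if }\kappa=1,$$
*as $n\to\infty$.*

*Proof.* Since $\beta h\le2/\chi=O(n^{-2})$, the condition on $\rho$ holds for large $n$. Apply Theorems 1 and 2. ∎

**Remark 2.** For $\kappa=9$, the mean squared error per agent repeatedly reaches order $c^2\sqrt n$. Yet by (5), the optimal allocations always have squared norm at most $9c^2$ per agent. The error is thus produced by the algorithm's response to replacements, and far exceeds the size of the target it tracks. It consists of recurrent peaks, and we claim no such lower bound for time averages.

### C. A fixed number of resources

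Theorem 2 lets $d$ grow with $n$. Polynomial growth in $\chi$ does not require this.

Fix $\rho>0$. Let $\sigma_d(\kappa)$ be the supremum of the exponents $s$ with the following property in dimension $d$. There are transitive networks with $\chi\to\infty$ on each of which, for $b=0$ and all sufficiently small $h$, some oblivious quadratic policy gives $\mathcal E\ge nc^2\chi^s$. By Theorem 1, $\sigma_d\le\sigma$.

**Theorem 3.** *Let $\kappa>1$.*

*(i) $\sigma_1(\kappa)>0$, and $\sigma_1(\kappa)\ge1-O(1/\log\kappa)$ as $\kappa\to\infty$.*

*(ii) $\sigma_2(\kappa)\ge1-5/\sqrt\kappa$ for all sufficiently large $\kappa$.*

*(iii) $\sigma_d(\kappa)\to\sigma$ as $d\to\infty$.*

*Proof.* See Appendix B. ∎

Since $\sigma=1-(4+o(1))/\sqrt\kappa$, two resources already give the correct order of $1-\sigma$.

## VI. Conclusion

The change of norm in [1] reflects a real feature of open systems. For $\kappa>1$ and the step-sizes considered there, the dimension-free worst-case Euclidean error grows as $\chi^\sigma$, and the ring attains this growth. Even with one resource, the error per agent has no bound independent of the network.

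We have not determined $\sigma_d$ exactly for any fixed $d$. In particular, we do not know whether $\sigma_1<\sigma$. The sharp dependence on $\rho$ below the threshold of Theorem 2 is also left open.

## References

[1] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, E. Panteley and P. Frasca, "Random coordinate descent for resource allocation in open multi-agent systems," arXiv:2205.10259.

[2] I. Necoara, "Random coordinate descent algorithms for multi-agent convex optimization over networks," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, P. Frasca and E. Panteley, "Random coordinate descent algorithm for open multi-agent systems with complete topology and homogeneous agents," arXiv:2109.14510.

[4] R. Vizuete, C. Monnoyer de Galland, J. M. Hendrickx, P. Frasca and E. Panteley, "Resource allocation in open multi-agent systems: an online optimization analysis," arXiv:2207.09316.

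[5] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," arXiv:2009.05445.

[6] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560.

[7] A. Koshelev, *Regularity Problem for Quasilinear Elliptic and Parabolic Systems*, Lecture Notes in Mathematics 1614, Springer, 1995.

[8] E. Kalita, "On the Hölder continuity of solutions of nonlinear parabolic systems," *Comment. Math. Univ. Carolin.*, vol. 35, pp. 675–680, 1994.

[9] P. Auscher and A. Axelsson, "Remarks on maximal regularity," arXiv:0912.4482.

[10] C. Mooney, "Singularities of complex-valued solutions to linear parabolic equations," arXiv:1805.02419.

[11] J.-B. Baillon, "Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[12] O. Gurel-Gurevich, Y. Peres and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014.

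[13] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

## Appendix

### A. Proof of Lemma 4

For $y\in[y_j,y_{j+1}]$, we have $y-y_j\le2\vartheta\sqrt y\le y/4$. The density defining $\mu_j$ lies between $y^{\sigma-1}$ and $2y^{\sigma-1}$.

*(a)* Put $P=\int_1^{1/t}y^{\sigma-3/2}dy$. The integrand is decreasing, so
$$P\ge\tfrac78t^{1/2-\sigma},\qquad\int_{1/t}^\infty y^{\sigma-3/2}e^{-ty/4}dy\le4t^{1/2-\sigma}\le5P.$$

Integrate (14) over $[1,Y]$ with $p=\sigma$ and with $p=\sigma-\frac12$. The boundary terms at $Y$ are nonpositive because $tY\ge1$. Hence
$$\int_1^Y\big(y^{\sigma-1}+y^{\sigma-3/2}\big)F(ty)\,dy\le\big(2t+\tfrac32-2\sigma\big)e^{-t}-\frac P{4e}.$$

Since $|F'(\zeta)|\le Ce^{-2\zeta/3}$, we have $|F(ty)-F(ty_j)|\le C\vartheta\,t\sqrt y\,e^{-ty/2}$ on $[y_j,y_{j+1}]$. So the sum in (a) differs from this integral by at most
$$C\vartheta\int_1^\infty y^{\sigma-3/2}\,ty\,e^{-ty/2}dy\le C\vartheta\int_1^\infty y^{\sigma-3/2}e^{-ty/4}dy\le C\vartheta P.$$
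Choose $\vartheta$ so that this is at most $P/(4e)$, and use $t\le1/8$.

*(b)* Since $(1+\zeta)^4e^{-\zeta}\le Ce^{-2\zeta/3}$, the sum is at most $C\int_1^\infty y^{\sigma-1}e^{-ty/2}dy$. The part of this integral below $1/t$ is at most $\Phi(1/t)$. The rest is at most $2t^{-\sigma}\le2\Phi(1/t)$.

*(c)* Here $\zeta_j\le2$, so the sum is at least
$$e^{-2}\int_1^Yy^{\sigma-1}\Big(1-\sigma+\frac{3y}{4Y}\Big)^2dy.$$
If $\sigma\le1/2$, the integral is at least $(\Phi(Y)-1)/4\ge\Phi(Y)/8$. If $\sigma>1/2$, the interval $[Y/2,Y]$ contributes at least $Y^\sigma/C$, while $\Phi(Y)\le2Y^\sigma$. ∎

### B. Proof of Theorem 3

Fix $R>1$. Label the agents by $i=(i_0,\dots,i_M)\in\prod_l\{1,\dots,n_l\}$. Join two agents that differ only in coordinate $l$, with edge probability proportional to $R^l/n_l$. This network is transitive.

Let $\Pi_l$ be the identity minus the average over coordinate $l$. Then $L$ is a positive multiple of $\sum_lR^l\Pi_l$, and we absorb that multiple into the time variable of the reference trajectory. Moreover,
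$$R^M\le\chi\le\frac{R^{M+1}}{R-1}.$$
When $n_l=2$, write $s_l(i)=(-1)^{i_l}$. This is an eigenvector with eigenvalue $R^l$.

Suppose that for every $M$ there is a reference trajectory with $\|X(T)\|^2\ge c_1nc^2B^M$, where $c_1>0$ and $B>1$ do not depend on $M$. Proposition 1 then gives
$$\sigma_d\ge\frac{\log B}{\log R}.\tag{18}$$

*a) Proof of (i).* Let coordinate $0$ take two values, and every other coordinate take $n_*=\lceil\kappa\rceil+1$ values. Start from $X_i(0)=c\,s_0(i)$, with $g_0=0$.

Stage $l=1,\dots,M$ lasts $R^{-l}/\alpha$. During this stage, $G_i=\alpha X_i$ if $i_l=1$, and $G_i=\beta X_i$ otherwise. These pairs are attainable.

At the start of stage $l$, $X$ depends only on the coordinates below $l$. Expand it in orthogonal eigenvectors of $\sum_{j<l}R^j\Pi_j$. Their eigenvalues have the form $\theta R^l$, with $0\le\theta\le1/(R-1)$. The stage multiplies such an eigenvector by the following function of $i_l$:
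$$u_\theta=\exp\big(-(\Pi_l+\theta I)H/\alpha\big)\mathbf 1,\qquad H=\operatorname{diag}(\alpha,\beta,\dots,\beta).$$
The exponential is entrywise monotone on matrices with nonnegative off-diagonal entries. Hence $u_\theta\ge e^{-\kappa/(R-1)}u_0\ge0$.

The vector $u_0$ has mean $1$, and all its entries after the first are equal. Its first entry $U$ is the value at time $1/\alpha$ of the solution of
$$\dot U=\beta-\frac{\alpha(n_*-1)+\beta}{n_*}\,U,\qquad U(0)=1.$$
The relaxation rate is at least $\alpha$, so
$$U-1\ge\frac{(n_*-1)(\kappa-1)}{2(n_*-1+\kappa)}.$$
Since $\kappa\le n_*-1\le2\kappa$, the mean square of $u_0$ is
$$1+\frac{(U-1)^2}{n_*-1}\ge\Gamma:=1+\frac{(\kappa-1)^2}{18\kappa}.$$

Set $\epsilon=\min\{1,\frac12\log\Gamma\}$ and $R=1+2\kappa/\epsilon$. By orthogonality in the earlier coordinates, each stage multiplies $\|X\|^2$ by at least $B=\Gamma e^{-\epsilon}>1$. Thus (18) gives $\sigma_1>0$. For large $\kappa$, it gives
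$$\sigma_1\ge\frac{\log(\kappa/18)-1}{\log(2\kappa+1)}=1-O(1/\log\kappa).$$

*b) Proof of (ii).* Let all coordinates take two values, and let $R=9$. Start from $X_i(0)=c\,s_0(i)\mathbf e_1$, with $g_0=0$.

Stage $l=0,\dots,M-1$ starts from a multiple of $s_l\mathbf e$, where $\mathbf e$ is one of the two basis vectors. Let $\mathbf e'$ be the other one. During the stage, take
$$X=u_1s_l\mathbf e+u_2s_{l+1}\mathbf e',\qquad G=g_1s_l\mathbf e+g_2s_{l+1}\mathbf e',$$
where
$$(g_1,g_2)=\frac{\delta\sqrt{\alpha\beta}}m\,(\epsilon u_1-u_2,\ \epsilon u_2+u_1),\qquad\epsilon=\frac{\sqrt{\alpha\beta}}\delta=\frac{2\sqrt\kappa}{\kappa-1}.$$
Since $m^2=\delta^2+\alpha\beta$, we have $\|G_i-mX_i\|=\delta\|X_i\|$. All these pairs are therefore attainable.

Write $(u_1,u_2)=\pm\varrho\,(\cos\phi,-3\sin\phi)$. After a rescaling of time, $\dot X=-LG$ becomes
$$\dot\phi=3-4\epsilon\sin2\phi,\qquad\frac d{d\tau}\log\varrho^2=-2\epsilon(\cos^2\phi+9\sin^2\phi).$$
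For $\epsilon<3/4$, the angle goes from $0$ to $\pi/2$ in finite time, and we end the stage there. The state is then a multiple of $s_{l+1}\mathbf e'$. Its squared norm has been multiplied by at least
$$B=9\exp\Big(-\frac{5\pi\epsilon}{3-4\epsilon}\Big).$$
By (18),
$$\sigma_2\ge1-\Big(\frac{10\pi}{3\log9}+o(1)\Big)\frac1{\sqrt\kappa},$$
and $10\pi/(3\log9)<4.8$.

*c) Proof of (iii).* Fix $p\in(0,\sigma)$, and let all coordinates take two values. Use (12) with $\ell=1$ and
$$y_l=R^l,\qquad\mu_l=R^{pl},\qquad\psi_l(i)=s_l(i)\,\mathbf e_{1+(l\bmod d)}\qquad(0\le l\le M).$$
Let $t$ run from $1$ down to $R^{-M}$. Constants denoted $C'$ may depend on $\kappa,p,R$, but not on $M,d,t$.

Put $Z=tR^M\ge1$. By (14),
$$\int_0^Z\zeta^{p-1}F(\zeta)\,d\zeta\le(p-\sigma)(p-\sigma+1)\int_0^1\zeta^{p-1}e^{-\zeta}d\zeta<0.$$
Extend $\zeta_l=tR^l$ to negative $l$. Then $(\log R)\sum_{l\le M}\zeta_l^pF(\zeta_l)$ is a Riemann sum for this integral in the variable $\log\zeta$. Its error is at most $\log R$ times the total variation of $\zeta^pF(\zeta)$ on $(0,\infty)$, which is finite.

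We can therefore fix $R$ so close to $1$ that $\sum_{l\le M}\zeta_l^pF(\zeta_l)\le-1$ for all $Z\ge1$. Since $\mu_l=t^{-p}\zeta_l^p$, removing the negative indices gives
$$\sum_{l=0}^M\mu_lF(\zeta_l)\le-t^{-p}+C'.$$

Coordinates of $\mathbb R^d$ are now reused, so the sum in (13) acquires cross terms. They involve only indices at distance at least $d$, and their total absolute value is at most
$$C't^{-p}\sum_l\zeta_l^{p/2}(1+\zeta_l)e^{-\zeta_l/2}\sum_{j\le l-d}\zeta_j^{p/2}\le C'R^{-pd/2}\,t^{-p}.$$
For all large $d$, independently of $M$, this is at most $t^{-p}$. Condition (10) then holds for a small amplitude $A$ that does not depend on $M$.

At $t=1$, the coefficients in (12) are absolutely summable, uniformly in $M$. Decreasing $A$ therefore ensures $\|X_i(0)\|\le c$, so that we may take $g_0=0$.

The vectors $\psi_l$ are orthogonal in $\mathbb R^{nd}$. At the final time, the last one alone gives
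$$\|X(T)\|^2\ge e^{-1}A^2nc^2R^{pM}.$$
By (18), $\sigma_d\ge p$ for all large $d$. Since $p<\sigma$ was arbitrary, (iii) follows. ∎
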